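\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newcommand{\heading}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}\medskip}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\baselineskip=20pt

\begin{center}
{\large\bf A SHORT PROOF OF THE ADMISSIBILITY OF THE USUAL CONFIDENCE
INTERVAL IN LINEAR REGRESSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} SHORT RUNNING TITLE: A SHORT PROOF OF ADMISSIBILITY \end{center}

\begin{center} {\bf Summary} \end{center}

\noindent In the normal linear model with unknown error variance, the usual
confidence interval for a linear combination of the coefficients is strongly
admissible within a class of intervals whose centre and width depend on a second
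$t$ statistic. This is a theorem of Kabaila, Giri \& Leeb (2010). We give a
self-contained proof that consists of one linear substitution and one comparison
of signs. The same proof applies when the centre and width depend on a vector of
$t$ statistics.

\bigskip

\noindent{\sl Keywords:} admissibility; confidence interval; expected length;
Neyman--Pearson argument.

\heading{1. Introduction}

Let $Y = X\beta + \varepsilon$ with $\varepsilon \sim N(0,\sigma^2 I_n)$. The
$n \times p$ design matrix $X$ is known and has rank $p<n$, while
$\beta \in \mathbb{R}^p$ and $\sigma^2>0$ are unknown. Put $m=n-p$,
$\hat\beta = (X^TX)^{-1}X^TY$ and $\hat\sigma^2 = \|Y-X\hat\beta\|^2/m$. The only
distribution theory we need is that
$\hat\beta \sim N\big(\beta,\sigma^2(X^TX)^{-1}\big)$ and
$m\hat\sigma^2/\sigma^2 \sim \chi^2_m$ are independent. We disregard the null
event $\hat\sigma=0$.

For a fixed vector $a \ne 0$, we wish to estimate $\theta = a^T\beta$ by an
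interval. Write $\hat\Theta = a^T\hat\beta$ and $v_{11} = a^T(X^TX)^{-1}a$, and
abbreviate $[u-v,u+v]$ to $[u \pm v]$. Given $0<\alpha<1$, let $q>0$ be the
$1-\alpha/2$ quantile of the $t_m$ distribution. The usual interval is then
\[
I = \big[\hat\Theta \pm \sqrt{v_{11}}\,\hat\sigma\, q\big].
\]
It is called strongly admissible within a class if no member of the class is at
least as good as $I$ in both expected length and coverage probability at every
parameter value, and better in one of them at some parameter value (cf.\ Joshi,
1969).

Kabaila, Giri \& Leeb (2010) prove, using compromise decision theory, that $I$ is
strongly admissible within the class ${\cal D}$ of Kabaila \& Giri (2009).
Kabaila (2011) treats the interval for the mean of a normal sample. Leeb \&
Kabaila (2017) allow arbitrary competitors, but compare expected lengths
conditionally on $\hat\sigma$. That is a stronger hypothesis, so their theorem
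does not contain the one of 2010 (cf.\ their Remark 3.5).

Our purpose is to give a simpler proof of the theorem of Kabaila, Giri \& Leeb
(2010). Section 2 recalls the class ${\cal D}$. Section 3 states the theorem and
explains how the two proofs are related. Section 4 records an extension that
needs no further ideas.

\heading{2. Description of the class $\boldsymbol{\cal D}$}

Choose a vector $c$, linearly independent of $a$, and a number $t$. Put
\[
\tau = c^T\beta - t, \qquad \hat\tau = c^T\hat\beta - t, \qquad
v_{22} = c^T(X^TX)^{-1}c, \qquad
U = \frac{\hat\tau}{\hat\sigma\sqrt{v_{22}}},
\]
so that $U$ is the $t$ statistic for testing $\tau=0$. Choose also a number $d>0$,
an odd function $b:\mathbb{R}\to\mathbb{R}$ and a function
$s:[0,\infty)\to(0,\infty)$. We require that $b$ and $s$ be bounded, have at most
finitely many discontinuities, and satisfy $b(x)=0$ and $s(|x|)=q$ whenever
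$|x|\ge d$. The class ${\cal D}$ consists of the intervals
\[
J(b,s) = \Big[\hat\Theta - \sqrt{v_{11}}\,\hat\sigma\, b(U)
\ \pm\ \sqrt{v_{11}}\,\hat\sigma\, s(|U|)\Big]
\]
obtained from all such choices of $(c,t,d,b,s)$. Taking $b \equiv 0$ and
$s \equiv q$ gives $I$. Other members are the naive interval reported after a
preliminary test of $\tau=0$, and the intervals that Kabaila \& Giri (2009)
design to exploit uncertain prior information that $\tau=0$.

\heading{3. Main result}

The following is Theorem 1 of Kabaila, Giri \& Leeb (2010), stated so as to
identify the case of equality.

\begin{theorem}
Let $J = J(b,s) \in {\cal D}$. Suppose that, for every $(\beta,\sigma^2)$,
\begin{align}
E_{\beta,\sigma^2}(\text{length of } J) &\le E_{\beta,\sigma^2}(\text{length of } I),
\label{len}\\
P_{\beta,\sigma^2}(\theta \in J) &\ge P_{\beta,\sigma^2}(\theta \in I).
\label{cov}
\end{align}
Then $b(x)=0$ and $s(|x|)=q$ for almost all $x$, and $P_{\beta,\sigma^2}(J=I)=1$
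for every $(\beta,\sigma^2)$. In particular, neither inequality is strict at any
$(\beta,\sigma^2)$, so that $I$ is strongly admissible within ${\cal D}$.
\end{theorem}

\noindent Appendix A contains the whole proof. Its idea is to vary $\beta$ while
holding the error vector $\varepsilon$ fixed. The pivot
\[
T = \frac{\hat\Theta-\theta}{\hat\sigma\sqrt{v_{11}}}
\]
then stays where it is, and $U$ sweeps out the real line at constant speed. This
turns \eqref{len} and \eqref{cov} into statements about two regions of the
$(T,U)$ plane: the region where only $J$ covers $\theta$, and the region where
only $I$ does. By \eqref{len} the first has no more area than the second. By
\eqref{cov} it has at least as much mass, for a density that decreases strictly
in $|T|$. Since $|T|>q$ on the first region and $|T|\le q$ on the second, both
must have area zero.

Two ingredients are borrowed. Integration with respect to Lebesgue measure on
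$\gamma = \tau/(\sigma\sqrt{v_{22}})$ comes from Kabaila, Giri \& Leeb (2010),
and the number $h(q)$ in our proof is half of their constant $\ell(\lambda^*)$.
The comparison of signs is that of Neyman \& Pearson (1933). For its use with
confidence sets, see Pratt (1961), Joshi (1969) and Leeb \& Kabaila (2017,
Proposition 3.1).

The saving comes from integrating over $\gamma$ {\it before} taking expectations,
and from working with the indicator of coverage in place of $b$ and $s$. The
original proof starts from the double-integral formulas of Kabaila \& Giri (2009)
for the two risks at each $\gamma$. It uses continuity of these risks to prove a
compromise decision lemma, folds the coverage integral using the oddness of $b$,
and eliminates the correlation of $\hat\Theta$ and $\hat\tau$ by bivariate normal
calculations. It then minimizes over $b$ and over $s$, and tunes a weight so that
the minimizer is $I$. None of these steps is needed here. No risk is evaluated at
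any parameter value, and the joint distribution of $\hat\Theta$ and $\hat\tau$
never appears.

Their Corollary 1, on weak admissibility among the members of ${\cal D}$ with
continuous $b$ and $s$, is contained in the next statement.

\begin{corollary}
Let $J = J(b,s) \in {\cal D}$, with $b$ and $s$ continuous. If $J$ is never longer
than $I$ and \eqref{cov} holds for every $(\beta,\sigma^2)$, then $J=I$ for every
value of $(\hat\beta,\hat\sigma^2)$.
\end{corollary}

\noindent The deduction is given in Appendix B.

\heading{4. Admissibility result for a vector parameter $\boldsymbol{\tau}$}

Now let $C$ be any $p \times k$ matrix of rank $k \ge 1$ and let
$t \in \mathbb{R}^k$. Put $\tau = C^T\beta-t$ and $\hat\tau = C^T\hat\beta-t$.

\begin{theorem}
Let $b:\mathbb{R}^k\to\mathbb{R}$ and $s:\mathbb{R}^k\to(0,\infty)$ be Borel
functions such that $b$ and $s-q$ are Lebesgue integrable. If
\[
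J = \Big[\hat\Theta - \sqrt{v_{11}}\,\hat\sigma\, b(\hat\tau/\hat\sigma)
\ \pm\ \sqrt{v_{11}}\,\hat\sigma\, s(\hat\tau/\hat\sigma)\Big]
\]
satisfies \eqref{len} and \eqref{cov} for every $(\beta,\sigma^2)$, then
$P_{\beta,\sigma^2}(J=I)=1$ for every $(\beta,\sigma^2)$.
\end{theorem}

\noindent Appendix C lists the few changes to the proof. This theorem covers the
intervals of Kabaila \& Tissera (2013), whose width depends on an $F$ statistic.
Since $a$ may lie in the column space of $C$, it also applies to the mean of a
single normal sample. For that case we claim no priority over Kabaila (2011).

\heading{Appendix A: Proof of Theorem 1}

All integrals are over the whole real line. Define
\[
D(y,x) = \ind\big\{|y-b(x)| \le s(|x|)\big\} - \ind\big\{|y| \le q\big\}.
\]
This Borel function is bounded and vanishes outside a bounded rectangle, so it is
integrable. By the definitions of $I$ and $J$,
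\begin{align*}
(\text{length of } J) - (\text{length of } I)
 &= \sqrt{v_{11}}\,\hat\sigma \int D(y,U)\,dy, \\
\ind\{\theta\in J\} - \ind\{\theta\in I\} &= D(T,U).
\end{align*}

\noindent\underbar{The substitution} \ Take $\sigma=1$ and
$\beta = (t+\gamma\sqrt{v_{22}})\,c/(c^Tc)$, so that $\tau=\gamma\sqrt{v_{22}}$.
Use the same error vector $\varepsilon$ for all $\gamma\in\mathbb{R}$. Then
$\hat\sigma$ and $\hat\beta-\beta$ are functions of $\varepsilon$ alone, and hence
so are $T$ and $H=(\hat\tau-\tau)/\sqrt{v_{22}}$. Only $U=(\gamma+H)/\hat\sigma$
depends on $\gamma$. For fixed $\varepsilon$ we may therefore substitute $x=U$,
$d\gamma=\hat\sigma\,dx$. Integrating \eqref{len} and \eqref{cov} over $\gamma$ in
this way gives
\begin{align}
0 &\ge \int E\Big(\hat\sigma\int D(y,U)\,dy\Big)\,d\gamma
 = E(\hat\sigma^2)\iint D(y,x)\,dy\,dx, \label{area}\\
0 &\le \int E\big(D(T,U)\big)\,d\gamma
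 = E\Big(\hat\sigma\int D(T,x)\,dx\Big)
 = \iint h(y)\,D(y,x)\,dy\,dx, \label{mass}
\end{align}
where $h(y)=E\big(\hat\sigma^2\phi(\hat\sigma y)\big)$ and $\phi$ is the $N(0,1)$
density. The last equality holds because $T$ has density
$\hat\sigma\phi(\hat\sigma y)$ conditionally on $\hat\sigma$. Fubini's theorem
applies throughout: since $E(\hat\sigma^2)=1$ and $0<h\le\phi(0)$, the same
calculations with $|D|$ in place of $D$ give finite values.

\medskip

\noindent\underbar{The comparison of signs} \ Like $\phi$, the function $h$ is
even and strictly decreasing in $|y|$. Also $D(y,x)\le 0$ when $|y|\le q$, and
$D(y,x)\ge 0$ when $|y|>q$. Hence
\[
\big(h(q)-h(y)\big)\,D(y,x) \ge 0 \qquad \text{for all } (y,x).
\]
By \eqref{area} and \eqref{mass}, the integral of this product is at most $0$. Its
first factor vanishes only at $y=\pm q$, so $D=0$ almost everywhere.

Thus, for almost all $x$, the closed intervals $[b(x)\pm s(|x|)]$ and $[-q,q]$
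differ by a null set, which forces $b(x)=0$ and $s(|x|)=q$. Under any
$(\beta,\sigma^2)$, the distribution of $U$ given $\hat\sigma$ is normal with
positive variance, so $U$ almost surely avoids the exceptional values of $x$.
Therefore $P_{\beta,\sigma^2}(J=I)=1$. \hfill$\square$

\heading{Appendix B: Proof of Corollary 1}

An interval that is never longer than $I$ satisfies \eqref{len}. By Theorem 1,
$b(x)=0$ and $s(|x|)=q$ for almost all $x$, and by continuity for all $x$.
\hfill$\square$

\heading{Appendix C: Proof of Theorem 2}

Follow Appendix A with $x\in\mathbb{R}^k$, with $U=\hat\tau/\hat\sigma$, and with
$s(x)$ in place of $s(|x|)$. The symmetric difference of two intervals has measure
at most the sum of the distances between corresponding endpoints. Hence
\[
\int |D(y,x)|\,dy \le 2|b(x)| + 2|s(x)-q|,
\]
and $D$ is again integrable. Take $\sigma=1$ and
$\beta=C(C^TC)^{-1}(t+\gamma)$ with $\gamma\in\mathbb{R}^k$. Then
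$U=(\gamma+H)/\hat\sigma$, where $H=C^T(\hat\beta-\beta)$ is a function of
$\varepsilon$ alone, and the substitution becomes $d\gamma=\hat\sigma^k\,dx$. So
\eqref{area} holds with the finite positive factor $E(\hat\sigma^{k+1})$ in place
of $E(\hat\sigma^2)$, and \eqref{mass} holds with
$h(y)=E\big(\hat\sigma^{k+1}\phi(\hat\sigma y)\big)$. This $h$ is positive,
bounded, even and strictly decreasing in $|y|$, and the distribution of $U$ given
$\hat\sigma$ is nonsingular normal. The rest of the proof is unchanged.
\hfill$\square$

\bigskip

\begin{center} {\sl References} \end{center}

\rf {\sc JOSHI, V.M.} (1969). Admissibility of the usual confidence sets for the
mean of a univariate or bivariate normal population. {\sl Annals of Mathematical
Statistics}, {\bf 40}, 1042--1067.

\rf {\sc KABAILA, P.} (2011). Admissibility of the usual confidence interval for
the normal mean. {\sl Statistics and Probability Letters}, {\bf 81}, 352--359.

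\rf {\sc KABAILA, P. \& GIRI, K.} (2009). Confidence intervals in regression
utilizing prior information. {\sl Journal of Statistical Planning and Inference},
{\bf 139}, 3419--3429.

\rf {\sc KABAILA, P., GIRI, K. \& LEEB, H.} (2010). Admissibility of the usual
confidence interval in linear regression. {\sl Electronic Journal of Statistics},
{\bf 4}, 300--312. arXiv:1001.2939.

\rf {\sc KABAILA, P. \& TISSERA, D.} (2013). On confidence intervals in regression
that utilize uncertain prior information about a vector parameter.
arXiv:1303.6744.

\rf {\sc LEEB, H. \& KABAILA, P.} (2017). Admissibility of the usual confidence
set for the mean of a univariate or bivariate normal population: the unknown
variance case. {\sl Journal of the Royal Statistical Society, Series B},
{\bf 79}, 801--813. Results are numbered as in arXiv:1809.07541.

\rf {\sc NEYMAN, J. \& PEARSON, E.S.} (1933). On the problem of the most efficient
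tests of statistical hypotheses. {\sl Philosophical Transactions of the Royal
Society of London, Series A}, {\bf 231}, 289--337.

\rf {\sc PRATT, J.W.} (1961). Length of confidence intervals. {\sl Journal of the
American Statistical Association}, {\bf 56}, 549--567.

\end{document}
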